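\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~~}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\msg}{\mathsf m}
\newcommand{\ggn}{\textsc{ggn}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
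\DeclareMathOperator{\tr}{tr}

\title{Relative-error uncertainty under adaptive queries:\\ a $k^{3/2}$ bound for summaries of the Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-memory uncertainty scores are analysed on test points that are fixed in advance, yet they are often used to choose the next test point.
We ask how many bits about a rank-$k$ Fisher matrix must be kept in order to report the Laplace predictive variance, within a constant factor, on $Q$ adaptively chosen gradients.
For $p\ge 2k$ parameters and condition numbers up to $\kappa$, where $\kappa\ge k^{48}$, the worst-case answer is $k\sqrt{\min\{Q,k\}}$ once $Q$ and $k$ exceed a constant, up to factors polylogarithmic in $p$, $Q$ and $\kappa$.
Adaptivity thus raises the cost from $k$ to $k^{3/2}$.
The lower bound is unconditional. It covers every summary, linear or not, even one with unlimited secret randomness, computation and memory of past queries.
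Its proof shows that, on suitably padded queries, an arbitrary summary is no more useful than a linear sketch with few rows.
The matching summary runs in polynomial time. It remembers no past query when $Q\le k$, and $O(k\log\kappa)$ past queries otherwise.
\end{abstract}

\section{Introduction}

A trained network can report its own uncertainty if it keeps some record of the curvature of its loss.
The linearized Laplace approximation \citep{immer2021}, local ensembles \citep{madras2020} and \textsc{scod} \citep{sharma2021} all work this way.
In their low-rank forms they keep $k$ leading eigenvectors of a curvature matrix, typically the Fisher or Generalized Gauss-Newton (\ggn) matrix. With $p$ parameters this takes $kp$ numbers.
\citet{miani2024} showed that the eigenvectors can be replaced by a sketch of about $k^2$ numbers, which made memory the central quantity in the design of such scores.

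Their guarantee, as is usual in sketching, concerns a test point that is independent of the sketch.
Uncertainty scores are rarely used only in that way.
Active learning and Bayesian optimization pick the next input by looking at earlier scores, and so does anyone who tries to get past an out-of-distribution detector.
Each answer then reveals something about the summary, and later queries can drift towards its errors.

It is not obvious that this should cost much memory.
Fixed linear sketches fail under adaptive queries \citep{hardt2013,cohen2026}, but a summary need not be linear, and it may learn from the queries that it sees.
\citet{gribelyuk2026} recently used this freedom to track the Euclidean norm of an adaptive stream in polylogarithmic space.
For the distance to a stored \emph{point}, adaptivity is therefore almost free.
An uncertainty score is essentially the distance to a stored \emph{subspace}, and one could hope for the same conclusion.

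\textbf{In this work} we show that the conclusion fails for subspaces, and we find the correct cost.
We ask for answers within a constant \emph{factor} of the true variance.
This is stronger than the additive guarantee of \citet{miani2024}, and it is what one needs when the training data explain almost all of a test gradient.
For queries fixed in advance, $\tilde O(k)$ bits suffice.\footnote{A tilde hides factors polylogarithmic in $p$, the number of queries $Q$ and the condition number $\kappa$.}
For $Q$ adaptive queries we prove two results.
\begin{enumerate}
\item[(1)] Every summary needs $\Omega(k\sqrt q\,\log\kappa)$ bits, where $q=\min\{Q,k,\kappa^{1/48}\}$, provided that $p\ge2k$ and that $q$ exceeds a constant (Theorem~\ref{thm:lower}). Only the information kept about the \ggn{} is charged. Secret randomness, computation and memory of the interaction are free.
\item[(2)] $\tilde O(k\sqrt{\min\{Q,k\}})$ bits suffice, if $O(k\log\kappa)$ of the past queries may be remembered (Theorem~\ref{thm:upper}). When $Q\le k$, no past query is needed.
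\end{enumerate}
The two bounds match up to logarithmic factors when $\kappa\ge k^{48}$.
The lower bound is the main contribution. The upper bound combines known tools.

\section{Background}

Norms of vectors are Euclidean, and $P_V$ is the orthogonal projection onto a subspace $V$.
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{Uncertainty score}

Consider a model with scalar output and $p$ parameters, and let $G\succeq0$ be its \ggn{} matrix.
A test input enters the score through the gradient $v\in\bbR^p$ of the output with respect to the parameters. We call $v$ a \emph{query}.
With the prior precision scaled to one, the linearized Laplace variance is
\begin{equation}
\Var_G(v)=v^\top(I+G)^{-1}v .
\end{equation}
The local ensemble score, which \citet{miani2024} approximate, is $\dist(v,U)^2$, where $U$ is the leading eigenspace of $G$.
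The two scores are close when the nonzero eigenvalues are large. For $G=(\kappa-1)P_U$,
\begin{equation}\label{eq:twoscores}
\Var_G(v)=\dist(v,U)^2+\norm{P_Uv}^2/\kappa .
\end{equation}
We write $\mathfrak G(p,k,\kappa)$ for the set of positive semidefinite $p\times p$ matrices of rank at most $k$ with $\norm{I+G}_2\le\kappa$.
Every such matrix and every query already occur in linear regression on $k$ training points, where the gradient is the input itself.

\subsection{Summaries and adaptive queries}

\begin{definition}[Reliable summary]\label{def:summary}
An \emph{$S$-bit summary} consists of a random key $R$, an encoder that maps $(G,R)$ to a string $\msg\in\{0,1\}^S$, and a responder.
The $t$-th answer $y_t$ of the responder is a measurable function of $R$, $\msg$ and the queries $v_1,\dots,v_t$.
A \emph{user} knows $G$ and the scheme, does not see $R$ or $\msg$, and chooses $v_t$ after seeing $y_1,\dots,y_{t-1}$.

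The summary is \emph{$(B,Q)$-reliable} if, for every $G\in\mathfrak G(p,k,\kappa)$ and every user, with probability at least $2/3$,
\[
\Var_G(v_t)/B\le y_t\le B\,\Var_G(v_t)\qquad\text{for all }t\le Q .
\]
\end{definition}

The key is independent of $G$, may be arbitrarily long, and includes all coins of the responder.
A data structure that starts with $S$ bits and rewrites itself after each query is a special case. So a lower bound on $S$ is a lower bound on the memory of every such data structure.

\subsection{Sketching and privacy}

The upper bound uses three known results. The lower bound uses none of them.

\begin{theorem}[\citealp{clarkson2009}, with the standard net argument]\label{thm:embed}
For $0<\eps\le1$ there is a random $s\times p$ matrix $\Psi$, with $s=O(k/\eps^2)$ and $O(k)$-wise independent entries $\pm s^{-1/2}$, with the following property.
For any fixed subspace of dimension at most $k+1$, with probability at least $0.97$, $\Psi$ preserves all squared norms in that subspace within a factor $e^{\eps/3}$.
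The matrix is generated from $O(k\log(sp))$ random bits.
\end{theorem}

An algorithm on a list of $N$ records is \emph{$(\eps_0,\delta)$-private} if the probabilities $P,P'$ of any output event, on two lists that differ in one record, satisfy $P\le e^{\eps_0}P'+\delta$.

\begin{theorem}[\citealp{bassily2016}]\label{thm:generalize}
There is an absolute constant $\eps_0>0$ such that the following holds for $\delta\le c$ and $N\ge C\log(1/\delta)$.
Suppose that an $(\eps_0,\delta)$-private algorithm receives $N$ i.i.d.\ records and outputs a predicate.
Except with probability $C\delta$, the fraction of the records that satisfy the predicate is within $0.05$ of the probability that a fresh record does.
\end{theorem}

\begin{theorem}[Sparse vector; \citealp{dwork2014}, Section 3.6]\label{thm:sparse}
There is an $(\eps_0,\delta)$-private algorithm \textsc{Vote} that receives up to $L\ge2$ adaptively chosen predicates, says yes or no to each, and halts after its $m$-th yes, where $m\le L$.
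If $N\ge C\sqrt{m\log(1/\delta)}\log L$, then with probability at least $0.99$ it says yes only to predicates that hold for at least $N/4$ records, and no only to predicates that hold for at most $3N/4$ records.
Between predicates it keeps one threshold and one counter.
\end{theorem}

\section{Method}

We first give the attack behind the lower bound and then the summary that matches it.
The lemmas are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\subsection{Padded attack}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $B\ge1$, $p\ge2k$ and $q=\min\{Q,k,\kappa^{1/48}\}\ge CB^2$.
Every $(B,Q)$-reliable summary for $\mathfrak G(p,k,\kappa)$ has
\begin{equation}
S\ \ge\ \frac cB\,k\sqrt q\,\log\kappa .
\end{equation}
The bound holds even if we only require the following: for every $G=(\kappa-1)P_U$ with $\dim U\le k$, every user and each single $t\le Q$, with probability at least $2/3$,
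\begin{equation}\label{eq:weak}
\dist(v_t,U)^2/B\ \le\ y_t\ \le\ B\bigl(\dist(v_t,U)^2+\norm{v_t}^2/\kappa\bigr).
\end{equation}
\end{theorem}

By \eqref{eq:twoscores}, a factor-$B$ approximation of either score satisfies \eqref{eq:weak}. The theorem therefore covers local ensembles as well as the Laplace variance.

\paragraph{The hard instance.}
Set
\begin{equation}\label{eq:params}
d=\min\{k,\lfloor\kappa^{1/48}\rfloor\},\quad b=\lfloor k/d\rfloor,\quad n=\lfloor d/64\rfloor,\quad T=\min\{Q,n\},\quad \eta=\kappa^{-1/3}.
\end{equation}
Then $\eta\le d^{-16}$, $bd\ge k/2$ and $T\ge cq$, and we may assume that $d$ exceeds any fixed constant.
Take $b$ disjoint blocks of $d+n$ coordinates in $\bbR^p$.
For each block draw an independent $n\times d$ matrix $K$ with standard Gaussian entries, and take its graph $\{(a,Ka):a\in\bbR^d\}$.
Let $U$ be the direct sum of these graphs and let $G=(\kappa-1)P_U$.
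When $\kappa\ge k^{48}$ there is one block and $d=k$, which is the case to keep in mind.

The attack works inside one block. Its queries have the form $v=(a,Ka+\eta u)$, with zeros elsewhere.
Within the block, the orthogonal complement of the graph is $\{(-K^\top y,y):y\in\bbR^n\}$, so
\begin{equation}\label{eq:dist}
\dist(v,U)^2=\eta^2\,u^\top(I+KK^\top)^{-1}u .
\end{equation}
With high probability this is of order $\eta^2\norm u^2/d$.
The responder must thus estimate the length of a small message $u$ that is hidden under a large \emph{pad} $Ka$.

\paragraph{Why the attack works.}
Suppose first that the summary stores $K^\top\phi$ accurately for all $\phi$ in a subspace $\Phi\subseteq\bbR^n$ of dimension $r$.
This costs about $rd\log\kappa$ bits, and it lets the responder read $P_\Phi u$.
The rest of $u$ stays hidden, because fewer than $d$ earlier pads do not determine the next one.
The responder is then using a linear sketch of $u$ with $r$ rows.
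Algorithm~\ref{alg:attack} sends a signal $x_t$ at a random strength, together with noise $z_t$.
An accurate answer must be correlated with the noise along $P_\Phi x_t$.
Subtracting the noise after each large answer therefore shrinks $P_\Phi x_t$, while $\norm{x_t}$ barely changes.
After about $r^2$ steps the signal is too faint for the sketch to measure.

\begin{algorithm}[ht]
\caption{\textsc{Padded Attack}}\label{alg:attack}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the matrix $K$ of one block, the factor $B$, the parameters \eqref{eq:params}.
\STATE Set $\beta=0.01/\sqrt T$ and $\tau=9B\eta^2n/d$. Draw $x_1\sim\cN(0,I_n)$.
\FOR{$t=1,\dots,T$}
\STATE Draw $a_t\sim\cN(0,I_d)$, $z_t\sim\cN(0,I_n)$ and $w_t$ uniform on $[0,16B]$, independently.
\STATE Ask $v_t=\bigl(a_t,\ Ka_t+\eta(w_tx_t+z_t)\bigr)$ and receive $y_t$.
\STATE Set $f_t=\mathbf 1\{y_t>\tau\}$ and $x_{t+1}=x_t-\beta f_tz_t$.
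\ENDFOR
\end{algorithmic}
\end{algorithm}

The difficulty is that $\msg$ is an arbitrary function of $K$.
The readable directions might depend on the pad, and new ones might appear as the responder sees more queries.
The next lemma shows that, over the whole attack, they still lie in a small subspace, and that this subspace does not depend on the messages.
Write $\mathbf K$ for the list of all $b$ matrices.

\begin{lemma}[Summaries act as linear sketches]\label{lem:structure}
For every $S$-bit summary there is a block such that, when Algorithm~\ref{alg:attack} runs on that block, there are $\sigma$-fields $\cG_1\subseteq\dots\subseteq\cG_T$ and subspaces $\Phi_1\subseteq\dots\subseteq\Phi_T\subseteq\bbR^n$ with the following properties.
\begin{enumerate}
\item[(a)] $\cG_t$ is contained in the $\sigma$-field generated by $R$, $\mathbf K$ and $(a_i)_{i<t}$. The variables $R$, $\msg$, $\Phi_t$ and $(a_i,Ka_i)_{i<t}$ are $\cG_t$-measurable.
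\item[(b)] $\E\dim\Phi_T\le 48S/(k\log_2\kappa)+3$.
\item[(c)] Let $\cF_t$ be generated by $\cG_t$, $x_1$ and $(w_i,z_i)_{i<t}$, and let $g_t=\E[f_tz_t\mid\cF_t]$. Then $\E\norm{P_{\Phi_t^\perp}g_t}\le C\eta^{1/4}$.
\end{enumerate}
\end{lemma}

The second lemma makes the argument for linear sketches rigorous under only these properties.

\begin{lemma}[Draining the sketch]\label{lem:drain}
If, in addition, the summary meets the requirement \eqref{eq:weak} of Theorem~\ref{thm:lower}, then $\E\dim\Phi_T+1\ge c\sqrt T/B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The two lemmas give $48S/(k\log_2\kappa)+4\ge c\sqrt T/B$.
Since $T\ge cq$ and $q\ge CB^2$, the term $4$ is at most half of the right-hand side when $C$ is large enough.
\end{proof}

\paragraph{Cost of the attack.}
Each step takes $O(d^2)$ arithmetic operations and looks at one bit of the answer, namely whether the score exceeds a fixed threshold.
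The proof shows that, against a summary that is too small, there is a step at which setting $w_t$ to $0$ or to $16B$ produces a wrong answer with probability greater than $1/3$.

\subsection{Corrected sketched ensembles}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $B>1$, and let $k\le p$ and $Q,\kappa\ge2$.
There is a $(B,Q)$-reliable summary for $\mathfrak G(p,k,\kappa)$ with
\begin{equation}
S=O_B\Bigl(k\sqrt{\min\{Q,k\}}\ \log^3(pQ\kappa)\Bigr),
\end{equation}
including the seeds of its sketch matrices.
The encoder and the responder use polynomially many arithmetic operations.
Between queries the responder also keeps two numbers and, only if $Q>k$, a list of $O_B(k\log\kappa)$ past queries with a sign for each.
\end{theorem}

The building block is a small ensemble of Laplace samples, drawn in the sketched space instead of the parameter space.

\begin{lemma}[Sketched ensemble]\label{lem:ensemble}
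Fix $0<\eps\le1$.
From $G\in\mathfrak G(p,k,\kappa)$ one can draw a record of $O_\eps(k\log(p\kappa))$ bits that, for any fixed $v$, estimates $\Var_G(v)$ within a factor $e^\eps$ with probability at least $0.9$.
\end{lemma}

The median of $O(\log Q)$ such records answers $Q$ queries that are fixed in advance.
For adaptive queries we never release the estimate of a record.
The responder answers from a working precision matrix $\Lambda$, initially the identity, and the records only vote on whether $\Lambda$ needs a correction.

Write $h(v)=v^\top\Lambda^{-1}v$.
A \emph{correction} at $v\neq0$ with sign $\varsigma\in\{\pm1\}$ is the update
\begin{equation}\label{eq:correct}
\Lambda\leftarrow\Lambda+(e^{-\varsigma\eps}-1)\,\frac{vv^\top}{h(v)} .
\end{equation}
It keeps $\Lambda$ positive definite and multiplies $h(v)$ by $e^{\varsigma\eps}$.
Call it \emph{justified} if $\varsigma\ln\bigl(\Var_G(v)/h(v)\bigr)\ge\eps$ before the update.

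\begin{lemma}[Few corrections]\label{lem:corrections}
Let $0<\eps\le1$. Starting from $\Lambda=I$, any sequence of justified corrections at no more than $Q$ distinct vectors has length at most $3\eps^{-2}\min\{Q,k\}\ln\kappa$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Corrected Sketched Ensembles}}\label{alg:summary}
\begin{algorithmic}[1]
\STATE \textbf{Preprocessing:} store $N$ independent records from Lemma~\ref{lem:ensemble}. Set $\Lambda=I$.
\STATE \textbf{On a query} $v\ne0$ (the answer to $v=0$ is $0$):
\REPEAT
\STATE Submit to \textsc{Vote}: ``the estimate at $v$ exceeds $e^{2\eps}h(v)$''. If yes, apply \eqref{eq:correct} with $\varsigma=+1$.
\STATE Otherwise submit: ``the estimate at $v$ is below $e^{-2\eps}h(v)$''. If yes, apply \eqref{eq:correct} with $\varsigma=-1$.
\UNTIL{both votes are no, or \textsc{Vote} has halted}
\STATE Return $h(v)$. If $Q\le k$, reset $\Lambda=I$.
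\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~\ref{alg:summary} with $\eps=\min\{1,(\ln B)/3\}$ and a single instance of \textsc{Vote}, with
\[
m=\lceil3\eps^{-2}\min\{Q,k\}\ln\kappa\rceil+1,\qquad L=2(Q+m),\qquad\delta=c/Q .
\]
Take $N=\lceil C\sqrt{m\log(1/\delta)}\log L\rceil$. Multiplying $N$ by the size of a record gives the stated bound on $S$.

Fix $G$ and the user.
The records affect the interaction only through \textsc{Vote}, so each $v_t$ is the output of an $(\eps_0,\delta)$-private algorithm on the records.
Apply Theorem~\ref{thm:generalize} to the predicate ``the estimate at $v_t$ is within a factor $e^\eps$ of $\Var_G(v_t)$'', and take a union bound over $t$.
With probability at least $0.9$, at least $0.85N$ records are accurate at every query and \textsc{Vote} behaves as in Theorem~\ref{thm:sparse}.

On this event, after a yes some accurate record satisfies the submitted predicate, so the correction is justified.
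By Lemma~\ref{lem:corrections} there are fewer than $m$ corrections, and \textsc{Vote} never halts.
(If $Q\le k$, apply the lemma to each query separately.)
After a no, some accurate record violates the submitted predicate.
A no to both predicates thus implies that $h(v)$ is within a factor $e^{3\eps}\le B$ of $\Var_G(v)$.
Finally, $\Lambda$ is determined by the list of corrections, and the list has at most $m$ entries.
\end{proof}

\paragraph{Memory footprint.}
For $Q\le k$, everything that persists between queries takes $\tilde O(k\sqrt Q)$ bits and two numbers.
By Theorem~\ref{thm:lower} this is optimal up to logarithmic factors when $p\ge2k$, $\kappa\ge k^{48}$ and $Q\ge CB^2$.
In that range, remembering the queries does not help.
For larger $Q$ the summary grows only polylogarithmically with $Q$, but the list of corrections has to be kept too.
Its entries can be stored as inputs rather than gradients, or as indices if the queries come from a stored pool.

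\paragraph{Time footprint.}
Building a record takes $O_B(k)$ \ggn-vector products, the corresponding products with the sketch matrix, and one factorization of a matrix of order $O_B(k)$.
We have not optimized the query time.

\section{Related work}

\paragraph{Sketches for fixed queries.}
\citet{sharma2021} use sketching to find the leading eigenvectors of the Fisher matrix, and \citet{miani2024} use it to store them.
\citet{andoni2016} study constant-factor sketches of positive semidefinite forms on $\bbR^p$.
They show that about $p$ bits are necessary and sufficient for a fixed query, and about $p^2$ bits for all queries at once.
Lemma~\ref{lem:ensemble} is their Johnson--Lindenstrauss construction applied after a subspace embedding.

\paragraph{Attacks on linear sketches.}
\citet{hardt2013} break every linear sketch of the Euclidean norm with a number of adaptive queries that is polynomial in the number of rows.
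The signal-plus-noise queries and the answer-weighted sum of noise vectors in Algorithm~\ref{alg:attack} follow \citet{ahmadian2025}.
\citet{cohen2026} obtain a nearly quadratic attack against every responder that sees its queries through a fixed linear sketch.
Lemma~\ref{lem:drain} is a counterpart of their result. We prove it directly, because our subspace $\Phi_T$ is only approximate and is correlated with the pads.
These results do not bound memory in general, as the algorithm of \citet{gribelyuk2026} shows.
Our responder sees every query in full, and linearity is a conclusion of Lemma~\ref{lem:structure} rather than an assumption.

\paragraph{Adaptive data analysis.}
Hiding an attack from the responder by encryption goes back to \citet{hardt2014} and \citet{steinke2015}, who prove lower bounds on sample size.
\citet{kaplan2021} use this idea to separate adaptive from oblivious streaming on a specially designed problem.
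Closest to our lower bound, \citet{dinur2023} show that efficient mechanisms for $Q$ adaptive statistical queries need $\Omega(\sqrt Q)$ space, assuming one-way functions.
Their queries can run a decryption algorithm. Ours can only evaluate a real quadratic form, and we make no computational assumption.
The pad $Ka$ resembles linear traitor tracing \citep{boneh1999}.
The peeling step in Lemma~\ref{lem:structure} is modelled on the decomposition of a leaked source into fixed and dense coordinates \citep{unruh2007,goos2016}, with arbitrary real directions in place of coordinates.

\paragraph{Robustness through privacy.}
Protecting independent copies of a sketch with differential privacy is due to \citet{hassidim2020}.
Paying only for the mistakes of a learner is due to \citet{hardt2010}.
The update \eqref{eq:correct} is a LogDet update of the kind used in metric learning \citep{davis2007}.

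\section{Consequences}

\paragraph{Budgets measured in copies of the model.}
\citet{miani2024} compare methods under a budget of a few parameter vectors, which is also the natural unit for deep ensembles \citep{lakshminarayanan2017}.
Dividing the bound of Theorem~\ref{thm:lower} by the size of one vector gives the following.

\begin{corollary}
Let $p=2k$, $\kappa\ge k^{48}$ and $\min\{Q,k\}\ge CB^2$.
A $(B,Q)$-reliable summary that consists of $N$ vectors in $\bbR^p$, with $O(\log\kappa)$ bits per coordinate, has $N=\Omega(\sqrt{\min\{Q,k\}}/B)$.
This holds however the vectors are chosen, combined or updated.
\end{corollary}

\paragraph{General quadratic forms.}
Every symmetric matrix with spectrum in $[1/\kappa,1]$ equals $(I+G)^{-1}$ for some $G\in\mathfrak G(p,p,\kappa)$.
Theorem~\ref{thm:lower} with $k=\lfloor p/2\rfloor$ and Theorem~\ref{thm:upper} with $k=p$ therefore place adaptive queries strictly between the two models of \citet{andoni2016}.

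\begin{corollary}
Fix $B>1$ and let $p\le Q\le p^{O(1)}$.
In the model of Definition~\ref{def:summary}, $\tilde\Theta(p^{3/2})$ bits are necessary and sufficient to answer $Q$ adaptive queries, within a factor $B$, to a quadratic form on $\bbR^p$ with spectrum in $[p^{-48},1]$.
\end{corollary}

\section{Conclusion}

When test points may depend on earlier scores, a constant-factor uncertainty score for an ill-conditioned rank-$k$ \ggn{} needs about $k\sqrt{\min\{Q,k\}}$ bits of information about that matrix in the worst case, and this much is enough.
Nonlinear encodings, secret keys and learning from past queries cannot lower this amount.

\paragraph{Limitations.}
The lower bound concerns multiplicative error, and it is not a statement about the additive guarantee of \citet{miani2024}.
The attack knows $G$ and chooses gradients freely. This is possible for linear models, but it may not be for a given network.
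The two bounds are shown to match only for $\kappa\ge k^{48}$, an exponent that we have not optimized.
For $Q>k$ they determine the size of the summary, not the total memory including the list of corrections.
The lower bound still applies to that total, and we do not know whether it is tight there.

\appendix

\section{Lower Bound}\label{app:lower}

Throughout this appendix the parameters are those of \eqref{eq:params}.
For a unit vector $\phi$ and a point $o\in\bbR^d$, the \emph{tube} with direction $\phi$ and centre $o$ is the set of matrices
\[
\{A:\norm{A^\top\phi-o}<\sqrt\eta\}.
\]
Knowing that $K$ lies in a tube means knowing one combination of its rows to high accuracy.

\subsection{Pads from spread matrices}

We first show that if no tube is likely, then the pad hides the message.

\begin{lemma}[Spread matrices hide the message]\label{lem:hide}
Let $1\le n'\le n$, and let $A$ be a random $n'\times d$ matrix that lies in each tube with probability at most $\eta^{3n}$.
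Let $a\sim\cN(0,I_d)$ and $z\sim\cN(0,I_{n'})$, with $A,a,z$ independent.
Then, for every measurable $F:\bbR^d\times\bbR^{n'}\to[0,1]$,
\[
\bigl\|\E[F(a,Aa+\eta z)\,z]\bigr\|\le C\eta^{1/4}+2\eta\bigl(\E\norm A_F^2+n\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $e\in\bbR^{n'}$ and put $Y=Aa+\eta z$. It suffices to bound $\E[F(a,Y)\ip ze]$.

\emph{Truncation.}
Let $F_0(a,y)=F(a,y)\mathbf 1\{\norm y\le1/(2\eta)\}$.
By the Cauchy--Schwarz and Markov inequalities, replacing $F$ by $F_0$ changes the expectation by at most
\[
\Pr\bigl(\norm Y>1/(2\eta)\bigr)^{1/2}\le2\eta\bigl(\E\norm A_F^2+n\bigr)^{1/2}.
\]
The ball fits in a cube of side $1/\eta$, so $\norm{F_0(a,\cdot)}_{L^2}^2\le\eta^{-n}$.
Let $\rho_a$ be the density of $Y$ given $a$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:stein}
\E[F_0(a,Y)\ip ze\mid a]=-\eta\int F_0(a,y)\,\partial_e\rho_a(y)\,dy .
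\end{equation}

\emph{Low frequencies.}
Fix a real Schwartz function $\psi$ on $\bbR$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$.
Put $\omega=\eta^{-3/4}$ and $\psi_\omega(\lambda)=\omega\psi(\omega\lambda)$.
Split $\partial_e\rho_a=\mathrm{lo}_a+\mathrm{hi}_a$, where
\[
\mathrm{lo}_a(y)=\int\partial_e\rho_a(y-\lambda e)\,\psi_\omega(\lambda)\,d\lambda=\int\rho_a(y-\lambda e)\,\psi_\omega'(\lambda)\,d\lambda .
\]
Then $\norm{\mathrm{lo}_a}_{L^1}\le\omega\norm{\psi'}_{L^1}$. This part contributes at most $C\eta\omega=C\eta^{1/4}$ to \eqref{eq:stein}.

\emph{High frequencies.}
The Fourier transform of $\mathrm{hi}_a$ vanishes for $\norm\xi\le\omega$. Elsewhere its modulus is at most
\[
|\ip\xi e|\,\exp(-\eta^2\norm\xi^2/2)\,\bigl|\E_A\exp(\mathrm i\ip\xi{Aa})\bigr| .
\]
Let $A'$ be an independent copy of $A$. For $\norm\xi>\omega$, the hypothesis applied to the direction $\xi/\norm\xi$ gives
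\[
\E_a\bigl|\E_A\exp(\mathrm i\ip\xi{Aa})\bigr|^2
=\E\exp\bigl(-\norm{(A-A')^\top\xi}^2/2\bigr)
\le\eta^{3n}+\exp(-\omega^2\eta/2)\le2\eta^{3n}.
\]
The last step uses $\omega^2\eta=\eta^{-1/4}\cdot\eta^{-1/4}\ge d^4\cdot\frac14\ln(1/\eta)\ge6n\ln(1/\eta)$.
By Plancherel's theorem,
\[
\eta^2\,\E_a\norm{\mathrm{hi}_a}_{L^2}^2
\le2\eta^{3n}(2\pi)^{-n'}\int\eta^2\ip\xi e^2\exp(-\eta^2\norm\xi^2)\,d\xi
\le2\eta^{3n-n'}\le2\eta^{2n}.
\]
By Cauchy--Schwarz, this part contributes at most $(\eta^{-n}\cdot2\eta^{2n})^{1/2}\le\sqrt{2\eta}$ to the expectation of \eqref{eq:stein}.
\end{proof}

\subsection{Proof of ``Summaries act as linear sketches'' Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We carry out one construction in each block, with the same vectors $a_1,\dots,a_T$.
Properties (a) and (c) will hold in every block, and (b) on average over the blocks.

\emph{Construction.}
Fix a block, with matrix $K$.
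An observer initially knows $R$ and $\msg$, and maintains a subspace $\Phi$, initially $\{0\}$.
For $t=1,\dots,T$, stage $t$ consists of one or more rounds of the following form.
\begin{enumerate}
\item Let $\mu$ be the conditional law of $K$ given what the observer knows.
Choose tubes $\mathcal T_1,\mathcal T_2,\dots$ with directions in $\Phi^\perp$, one at a time, such that $\mu(\mathcal T_j\setminus\bigcup_{i<j}\mathcal T_i)>\eta^{4n}$.
Continue until no such tube is left. Fewer than $\eta^{-4n}$ tubes are chosen.
\item The observer learns the \emph{label} of the round. This is the least $j$ with $K\in\mathcal T_j$, or $0$ if there is none.
\item If the label is $j\ge1$, let $\phi$ be the direction of $\mathcal T_j$. The observer learns $K^\top\phi$, adds $\phi$ to $\Phi$, and starts another round. If the label is $0$, the stage ends.
\end{enumerate}
A stage has at most $n+1$ rounds.
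Let $\cG_t$ and $\Phi_t$ be the observer's knowledge and subspace at the end of stage $t$.
The observer then learns $(a_t,Ka_t)$ and moves to the next stage.
Property (a) holds by construction.

To make the choices measurable, always take the first suitable tube in a fixed enumeration of those with rational centre whose direction is the normalized projection of a rational vector onto $\Phi^\perp$.
Tubes are defined by a strict inequality, so by Fatou's lemma no suitable tube is left once none in this family is.

\emph{Proof of (b).}
Condition on $R$ and $a_1,\dots,a_T$, which are independent of $\mathbf K$, and fix an integer $r\ge1$.
A \emph{guess} consists of a value for $\msg$, nonnegative integers $r_1+\dots+r_b=r$, and, for each block $i$, the stage and the value of each of its first $r_i$ nonzero labels.
There are at most
\[
2^S\cdot2^{r+b}\cdot(T\eta^{-4n})^r
\]
guesses. A guess determines all labels in block $i$ up to the $r_i$-th nonzero one.

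Fix a guess. In each block, run the observer up to that point with the guessed string and labels in place of the true ones, and abort if a guessed tube does not exist.
This run sees $K$ only through adaptively chosen linear measurements $Ka_i$ and $K^\top\phi$.
At any moment of stage $t$, let $E$ be the orthogonal complement of $a_1,\dots,a_{t-1}$ in $\bbR^d$, so that $\dim E\ge d/2$.
Given the measurements so far, $P_{\Phi^\perp}KP_E$ is a standard Gaussian on $\Phi^\perp\otimes E$.
So when the run names a tube with direction $\phi\in\Phi^\perp$, the vector $P_EK^\top\phi$ is a standard Gaussian on $E$.
Each of its coordinates falls in a given interval of length $2\sqrt\eta$ with probability at most $\sqrt\eta$.
Hence $K$ lies in the named tube with conditional probability at most $\eta^{d/4}$.
Whether it does is determined by the next measurement, $K^\top\phi$.
Since the blocks are independent, all $r$ named tubes contain their matrices with probability at most $\eta^{dr/4}$.

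Let $Z$ be the sum over the blocks of $\dim\Phi_T$.
If $Z\ge r$, then some guess agrees with the true run, and for this guess all $r$ tubes contain their matrices.
Since $2T\le1/\eta$ and $4n+1\le d/8$,
\[
\Pr(Z\ge r)\le2^{S+b}\bigl(2T\eta^{d/4-4n}\bigr)^r\le2^{S+b}\eta^{dr/8}.
\]
Summing the minimum of this bound and $1$ over $r$ gives
\[
\E Z\le\frac{8(S+b)}{d\log_2(1/\eta)}+2 .
\]
Now divide by $b$, and use $bd\ge k/2$ and $\log_2(1/\eta)=\frac13\log_2\kappa$. This shows that some block satisfies (b).

\emph{Proof of (c).}
Call a round \emph{unlucky} if its label is $0$ although this outcome had $\mu$-probability less than $\eta$.
Stage $t$ ends in an unlucky round with probability at most $(n+1)\eta$.
In that case we use $\norm{g_t}\le1$, which holds because $0\le f_t\le1$ and $z_t$ is a standard Gaussian independent of $\cF_t$.

Otherwise, the law of $K$ given $\cG_t$ is $\mu$ conditioned on the complement of the chosen tubes.
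It gives mass at most $\eta^{4n}/\eta\le\eta^{3n}$ to every tube with direction in $V=\Phi_t^\perp$. We may assume $V\ne\{0\}$.

Condition on $\cF_t$, $w_t$ and $P_{\Phi_t}z_t$.
The variables $x_1$, $w_i$ and $z_i$ are independent of $(R,\mathbf K,a_1,\dots,a_T)$, so the law of $K$ is still its law given $\cG_t$.
The vectors $a_t$ and $P_Vz_t$ are standard Gaussians, independent of each other and of $K$.
On the other hand $R$, $\msg$, $x_t$, $P_{\Phi_t}K$ and all earlier queries are now fixed.
Therefore $f_t$ is a fixed function of
\[
\bigl(a_t,\ P_VKa_t+\eta P_Vz_t\bigr).
\]
Identify $V$ with $\bbR^{n'}$ and apply Lemma~\ref{lem:hide} to $A=P_VK$.
Averaging, with Jensen's inequality and $\E\norm K_F^2=nd$, we obtain
\[
\E\norm{P_Vg_t}\le(n+1)\eta+C\eta^{1/4}+2\eta\sqrt{nd+n}\le C\eta^{1/4}.\qedhere
\]
\end{proof}

\subsection{Proof of ``Draining the sketch'' Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:drain}]
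Write $\Phi=\Phi_T$ and $r=\E\dim\Phi$. We bound $\sum_t\E\ip{g_t}{x_t}$ from below and from above.
Note that $x_t$ is $\cF_t$-measurable and $\norm{g_t}\le1$.
The vectors $f_tz_t-g_t$ are martingale differences with $\E\norm{f_tz_t-g_t}^2\le n$.

\emph{Accuracy forces correlation.}
For $w\in[0,16B]$, let $\pi_t(w)$ be the probability that $f_t=1$ when the user follows Algorithm~\ref{alg:attack} but sets $w_t=w$.
For any bounded measurable $F$ and any $x$,
\[
\frac{d}{dw}\,\E_zF(wx+z)=\E_z\bigl[F(wx+z)\ip zx\bigr],\qquad z\sim\cN(0,I_n).
\]
Apply this conditionally on $R$, $\mathbf K$, $a_t$ and the first $t-1$ steps, and average over $w_t$. This gives
\begin{equation}\label{eq:fingerprint}
\E\ip{g_t}{x_t}=\E\bigl[f_t\ip{z_t}{x_t}\bigr]=\frac{\pi_t(16B)-\pi_t(0)}{16B}.
\end{equation}

Since $T\le n$, we have $\E\norm{x_t-x_1}^2\le2\beta^2(Tn+T^2)\le4\cdot10^{-4}\,n$.
So $\norm{x_t-x_1}\le\sqrt n/4$ with probability at least $0.99$.
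The singular values of $K$ lie within $\sqrt n+\lambda$ of $\sqrt d$ except with probability $2e^{-\lambda^2/2}$, by the standard bound for Gaussian matrices.
Thus, for $d$ large, the following hold together with probability at least $0.95$:
\[
\norm{x_t}\ge\tfrac12\sqrt n,\qquad\norm{z_t}^2\le2n,\qquad\norm{a_t}^2\le2d,\qquad\tfrac d4I\preceq KK^\top\preceq\tfrac{9d}4I .
\]
On this event, \eqref{eq:dist} with $u=wx_t+z_t$ gives
\[
\frac{\eta^2\norm u^2}{4d}\le\dist(v_t,U)^2\le\frac{4\eta^2\norm u^2}d .
\]
If $w=0$, then $\dist(v_t,U)^2\le8\eta^2n/d$ and $\norm{v_t}^2/\kappa\le12d^2\eta^3\le\eta^2n/d$. An answer that satisfies \eqref{eq:weak} is then at most $\tau$.
If $w=16B$, then $\norm u\ge(8B-\sqrt2)\sqrt n\ge6.5B\sqrt n$. An answer that satisfies \eqref{eq:weak} is then at least $10B\eta^2n/d>\tau$.
Both choices of $w$ define legitimate users, so $\pi_t(0)\le\frac13+0.05$ and $\pi_t(16B)\ge\frac23-0.05$.
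By \eqref{eq:fingerprint},
\begin{equation}\label{eq:below}
\sum_{t=1}^T\E\ip{g_t}{x_t}\ge\frac T{80B}.
\end{equation}

\emph{The correlation must come from $\Phi$.}
Define
\[
D=\sum_{t=1}^Tg_t,\qquad W=x_1-\beta\sum_{t=1}^T(f_tz_t-g_t).
\]
Then $\E[W\mid\cF_t]=x_t+\beta\sum_{i<t}g_i$. Take the inner product with $g_t$ and sum over $t$.
Since $2\sum_{i<t}\ip{g_i}{g_t}\ge\norm D^2-T$, where the sum is over all pairs $i<t$, we get
\[
\sum_{t=1}^T\E\ip{g_t}{x_t}\le\E\ip DW-\frac\beta2\,\E\norm D^2+\frac{\beta T}2 .
\]
Moreover,
\[
\ip DW\le\frac\beta2\norm D^2+\frac{\norm{P_\Phi W}^2}{2\beta}+\norm{P_{\Phi^\perp}D}\,\norm W .
\]
By property (c), together with $\Phi_t\subseteq\Phi$ and $\norm{g_t}\le1$, we have $\E\norm{P_{\Phi^\perp}D}^2\le CT^2\eta^{1/4}\le Cd^{-2}$.
Also $\E\norm W^2\le2n$. The last term therefore has expectation at most $C$, and
\begin{equation}\label{eq:above}
\sum_{t=1}^T\E\ip{g_t}{x_t}\le\frac{\E\norm{P_\Phi W}^2}{2\beta}+\frac{\beta T}2+C .
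\end{equation}

\emph{The subspace $\Phi$ cannot align with $W$.}
This needs an argument, because both depend on the pads.
Let $\cH_t\supseteq\cF_t$ be generated by $R$, $\mathbf K$, all of $a_1,\dots,a_T$, $x_1$ and $(w_i,z_i)_{i<t}$.
Put $\tilde g_t=\E[f_tz_t\mid\cH_t]$, and write
\[
W=x_1-\beta\sum_{t=1}^T(f_tz_t-\tilde g_t)-\beta\sum_{t=1}^T(\tilde g_t-g_t).
\]
By property (a), $\Phi$ is $\cH_1$-measurable and is independent of $x_1$ and of every $z_t$.
For the first term this gives $\E\norm{P_\Phi x_1}^2=r$.

For the second term, the vectors $P_\Phi(f_tz_t-\tilde g_t)$ are martingale differences for $(\cH_t)$.
Each has second moment at most $\E\norm{P_\Phi z_t}^2=r$, so their sum has second moment at most $Tr$.

For the third term we drop the projection.
The vector $\tilde g_t$ is the average of $f_tz_t$ over $(w_t,z_t)$ alone. It is therefore determined by $\cF_t$ and $(a_t,Ka_t)$, and so it is $\cF_i$-measurable for every $i>t$.
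It also satisfies $\E[\tilde g_t\mid\cF_t]=g_t$ and $\norm{\tilde g_t}\le1$.
The vectors $\tilde g_t-g_t$ are thus martingale differences for $(\cF_t)$, and their sum has second moment at most $T$.

Altogether,
\[
\E\norm{P_\Phi W}^2\le3\bigl(r+\beta^2Tr+\beta^2T\bigr)\le4(r+1).
\]
Insert this and $\beta=0.01/\sqrt T$ in \eqref{eq:above}, and compare with \eqref{eq:below}. We obtain $T/(80B)\le C\sqrt T\,(r+1)$, which is the claim.
\end{proof}

\section{Upper Bound}\label{app:upper}

\subsection{Proof of ``Sketched ensemble'' Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ensemble}]
Draw $\Psi$ from Theorem~\ref{thm:embed} and put $\Sigma=(I_s+\Psi G\Psi^\top)^{-1}$.
Draw $J=\lceil C/\eps^2\rceil$ independent vectors $\theta_j\sim\cN(0,\Sigma)$.
The record consists of the seed of $\Psi$ and of these vectors, with coordinates rounded to multiples of $\eps/(40\sqrt{s\kappa})$.
If some coordinate exceeds $10\sqrt{sJ}$ in absolute value, store zeros instead.
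Since $\Sigma\preceq I$, this has probability at most $0.01$ by Markov's inequality.
The record has $O_\eps(k\log(p\kappa))$ bits. Its estimate at $v$ is the mean of $\ip{\theta_j}{\Psi v}^2$ over the stored vectors.

Fix $v$. The ridge regression identity gives
\begin{align*}
\Var_G(v)&=\min_y\ \norm{v-G^{1/2}y}^2+\norm y^2,\\
(\Psi v)^\top\Sigma(\Psi v)&=\min_y\ \norm{\Psi(v-G^{1/2}y)}^2+\norm y^2 .
\end{align*}
With probability at least $0.97$, $\Psi$ embeds the span of $v$ and the range of $G$, and then the two minima agree within a factor $e^{\eps/3}$.
Before rounding, the estimate is the second minimum times a $\chi^2_J/J$ variable, which is within a factor $e^{\eps/3}$ of $1$ with probability at least $0.97$.
On the embedding event $\norm{\Psi v}\le2\norm v$, so rounding changes the square root of the estimate by at most
\[
\frac{\eps\norm v}{20\sqrt\kappa}\le\frac\eps{20}\sqrt{\Var_G(v)} .
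\]
This costs at most one more factor $e^{\eps/3}$. The total failure probability is at most $0.07$.
\end{proof}

\subsection{Proof of ``Few corrections'' Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:corrections}]
Let $V$ be the span of the vectors at which corrections are made.
The matrix $\Lambda$ always maps $V$ to itself. Let $\Lambda_V$ be its restriction to $V$, and let $M$ be the compression of $(I+G)^{-1}$ to $V$.
For $v\in V$ we have $h(v)=v^\top\Lambda_V^{-1}v$ and $\Var_G(v)=v^\top Mv$.
Consider the potential
\[
\Delta=\tr(M\Lambda_V)-\ln\det(M\Lambda_V)-\dim V .
\]
It is nonnegative, because $M\Lambda_V$ has positive eigenvalues and $\lambda-\ln\lambda-1\ge0$.
The eigenvalues of $M$ lie in $[1/\kappa,1]$, and at most $\min\{Q,k\}$ of them differ from $1$.
So initially $\Delta\le\min\{Q,k\}\ln\kappa$.

Let $\gamma=\Var_G(v)/h(v)$. By the matrix determinant lemma, the correction \eqref{eq:correct} changes $\Delta$ by
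\[
(e^{-\varsigma\eps}-1)\,\gamma+\varsigma\eps .
\]
For a justified correction, either $\varsigma=+1$ and $\gamma\ge e^\eps$, or $\varsigma=-1$ and $\gamma\le e^{-\eps}$.
In both cases the change is at most $1-e^{\varsigma\eps}+\varsigma\eps\le-\eps^2/3$.
Since $\Delta$ stays nonnegative, the number of corrections is at most $3\eps^{-2}\min\{Q,k\}\ln\kappa$.
\end{proof}

\end{document}
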